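# Recovering the Likelihood Ranking of Latent Variable Models with a Kernel Stein Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative kernel Stein test compares two latent variable models through their conditional scores at $m$ posterior draws for each of $n$ observations. We ask how well this information can identify the model that is closer to the data in Kullback–Leibler divergence. For log-densities of Hölder smoothness $\beta>1$ on a torus of dimension $D\ge3$, the smallest resolvable difference, beyond any fixed relative margin, has exact order
$$\max\big\{n^{-1},\ (n^2m)^{-2\beta/(4\beta+D-2)},\ n^{-4\beta/(2\beta+D)}\big\}.$$
With one draw per observation, this is the rate of simulation-based comparison in dimension $D-2$, and no test based on $O(n)$ model samples attains it. The formula also determines when further posterior draws stop helping. For a sufficiently large margin, the existing test attains the rate with an inverse multiquadric kernel of exponent $(D-2)/2$. The spectral decay of this kernel is necessary.

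## 1 Introduction

Competing models are customarily ranked by their expected log-likelihood or, equivalently, by their Kullback–Leibler (KL) divergence from the data distribution (Vuong, 1989). For latent variable models the likelihood is an intractable integral, so the comparison must use something cheaper. One option is to simulate from both models and compare maximum mean discrepancies (MMD; Bounliphone et al., 2016). Another is to compare Stein discrepancies (Jitkrittum et al., 2018; Lim et al., 2019), such as the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016).

Kanagawa et al. (2023) made the second option available for latent variable models, by averaging conditional scores over posterior draws of the latent variables. They offer their test as a substitute for the likelihood-ratio test. They also find that it often outperforms the MMD test, and advise taking as many draws as possible. Their hypotheses, however, concern the KSD of a chosen kernel. This leaves open whether the verdict agrees with the likelihood, whether the advantage over simulation survives when both methods face the same question, and how many draws are useful.

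The corresponding theory for simulation is known. Gerber and Polyanskiy (2022) determined how many real and simulated observations are needed to decide which of two smooth densities generated the data, including under misspecification in $L^2$. With $n$ real and $nm$ simulated observations, the critical squared distance is
$$\rho^{\rm sim}_{n,m}=\max\big\{n^{-1},(n^2m)^{-2\beta/(4\beta+D)}\big\}.$$
At $m=1$ this is the goodness-of-fit rate of Ingster (1987). For Stein tests, Hagrass et al. (2024) obtained minimax rates for the fit of a single model. In work on Stein variational gradient descent, Carrillo et al. (2024), following Duncan et al. (2023), showed that the KSD controls a KL divergence when a kernel with quadratic spectral decay is weighted by the target. We use their connection between this decay and the KL divergence, with one kernel shared by both models.

In this article we find the minimax rate for recovering the likelihood ranking from conditional scores at the data. To our knowledge, this problem has not been studied. Unless $m$ is large, the rate is polynomially faster than $\rho^{\rm sim}_{n,m}$. The gain is specific to relative testing: the divergence term of the Stein operator is common to both models, and its cancellation removes two dimensions from the variance. Our lower bound covers every use of the same scores, including learned and multiple kernels.

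Section 2 recalls the test. Section 3 states the rate, gives procedures that attain it, and shows which kernels can work. Section 4 draws consequences for the choice of $m$. Proofs are in the appendices.

## 2 The kernel Stein discrepancy and latent variable models

### 2.1 Stein operators and kernel Stein discrepancies

The data take values in $\mathcal X=(\mathbb R/\mathbb Z)^D$, with $D\ge3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathcal X)$, and $\|f\|_{H^1}^2=\|f\|^2+\|\nabla f\|^2$. The data distribution $R$ and the models $P,Q$ have positive $C^1$ densities $r,p,q$. Every definition made for $P$ is also made for $Q$.

Let $s_p=\nabla\log p$ and $u_p=\log(p/r)$. For a $C^1$ vector field $f$, integration by parts gives
$$\mathbb E_{x\sim R}\big[s_p(x)\cdot f(x)+\operatorname{div}f(x)\big]=\int r\,\nabla u_p\cdot f. \tag{1}$$
For a smooth kernel $k$ with reproducing kernel Hilbert space $\mathcal F_k$, the discrepancy $\mathrm{KSD}(P\Vert R)$ is the supremum of (1) over the unit ball of $\mathcal F_k^D$.

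We also need matrix-valued kernels (Barp et al., 2019). We specify one by a separable Hilbert space $\mathcal H$ and a bounded linear map $J:\mathcal H\to C^1(\mathcal X;\mathbb R^D)$, and use the test functions $f=J\varphi$. For a scalar kernel, $\mathcal H=\mathcal F_k^D$ and $J$ is the inclusion.

### 2.2 The relative test for latent variable models

Let $p(x)=\int p(x|z)\,dP_Z(z)$ and $s_p(x|z)=\nabla_x\log p(x|z)$. When differentiation under the integral is allowed, $s_p(x)$ is the posterior mean of $s_p(x|z)$. Given $x_1,\dots,x_n\sim R$, let $\bar s_{p,i}$ be the average of $s_p(x_i|z_{ij})$ over $m$ exact or approximate posterior draws $z_{i1},\dots,z_{im}$. Define $\xi_{p,i}\in\mathcal H$ by
$$\langle\xi_{p,i},\varphi\rangle=\bar s_{p,i}\cdot J\varphi(x_i)+\operatorname{div}J\varphi(x_i).$$
The statistic of Kanagawa et al. (2023) and its jackknife variance estimate are
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}h_{ij},\qquad v_n=(n-1)\sum_i(U_{n,-i}-U_n)^2,$$
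where $h_{ij}=\langle\xi_{p,i},\xi_{p,j}\rangle-\langle\xi_{q,i},\xi_{q,j}\rangle$ and $U_{n,-i}$ omits observation $i$. Their test declares $Q$ better when $U_n>\tau\sqrt{v_n/n}$, for a normal quantile $\tau\ge0$.

## 3 Recovering the likelihood ranking

### 3.1 Problem setup

Fix $\beta>1$ and $L,V>0$. For $\gamma>0$, the $C^\gamma$ norm controls the derivatives up to order $\lceil\gamma\rceil-1$, together with the Hölder constants of exponent $\gamma-\lceil\gamma\rceil+1$ of the highest ones. Let $\mathcal P$ be the set of densities $p$ with $\|\log p\|_{C^\beta}\le L$. Put $K_P=\mathrm{KL}(R\Vert P)$ and
$$\rho=\rho_{n,m}=\max\big\{n^{-1},\ (n^2m)^{-2\beta/(4\beta+D-2)},\ n^{-4\beta/(2\beta+D)}\big\},\qquad\omega=\rho^{-1/(2\beta)}.$$

**Assumption 1.** The densities $r,p,q$ belong to $\mathcal P$.

**Assumption 2.** The triples $(x_i,\bar s_{p,i},\bar s_{q,i})$ are i.i.d. With $b_p(x)=\mathbb E[\bar s_p|x]-s_p(x)$, we have
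$$\mathbb E\big[|\bar s_p-s_p(x)|^2\,\big|\,x\big]\le V/m,\qquad\mathbb E|b_p(x)|^2\le V\rho,$$
and likewise for $Q$.

For exact independent draws, $b_p=0$, and Assumption 2 bounds the posterior variance of the conditional score. For Markov chains, the bias condition holds as soon as the score bias is uniformly $O(n^{-1/2})$.

A *score-based rule* is any function, possibly randomized, of the $x_i$ and the $2nm$ conditional scores that returns one of the two models. It may depend on all the constants of the problem. Fix $A>1$ and $\alpha\in(0,1/2)$. A rule *resolves* $\delta>0$ if it returns the model with the smaller KL divergence with probability at least $1-\alpha$, in every problem that satisfies the assumptions and
$$\max(K_P,K_Q)\ge A\min(K_P,K_Q)+\delta. \tag{2}$$
Both models may be wrong. Guarantees with a multiplicative factor and an additive remainder are standard in the selection of densities (Devroye and Lugosi, 2001). Here the factor may be arbitrarily close to one.

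### 3.2 The minimax rate

**Theorem 1.** There are $c,C,n_0>0$, depending only on $D,\beta,L,V,A,\alpha$, such that the following hold for all $n\ge n_0$ and $m\ge1$.

(a) Some score-based rule resolves $C\rho_{n,m}$.

(b) No score-based rule resolves $c\rho_{n,m}$, even when the posterior draws are exact and independent.

(c) No rule that uses only the data and $nm$ independent samples from each model resolves $c\rho^{\rm sim}_{n,m}$.

Part (c) is the bound of Gerber and Polyanskiy (2022), restated for our class and loss so that the two methods can be compared directly.

**Remark.** Part (b) remains true if the rule also sees the latent draws (Appendix A.4). It does not cover methods that evaluate densities, use second derivatives as the Hyvärinen score does (Shao et al., 2019), or run chains at points other than the data.

### 3.3 Test procedure

The upper bounds rest on a variance estimate. Write $S=K_P+K_Q+\rho$.

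**Lemma 2.** Suppose that Assumptions 1 and 2 hold, and that for some $B$ and all $\varphi\in\mathcal H$,
$$\|J\varphi\|_{H^1}^2\le B\|\varphi\|_{\mathcal H}^2,\qquad\sup_x|J\varphi(x)|^2\le B\,\omega^{D-2}\|\varphi\|_{\mathcal H}^2. \tag{3}$$
Then, for $n\ge6$,
$$\operatorname{Var}U_n+\mathbb Ev_n/n\le C\rho S,$$
where $C$ depends only on $D,\beta,L,V,B$. The same holds if the statistics use only $\lfloor n/2\rfloor$ observations.

Condition (3) bounds the test functions pointwise, but their derivatives only in mean square. This suffices because $\xi_p-\xi_q$ contains no derivative. A pointwise bound on derivatives would cost $\omega^D$ in place of $\omega^{D-2}$.

A closed-form kernel satisfying (3) is the inverse multiquadric (IMQ) kernel in the chordal distance,
$$k_\omega(x,y)=\Big(\omega^{-2}+\sum_{d=1}^D\big\{1-\cos2\pi(x^d-y^d)\big\}\Big)^{-(D-2)/2}. \tag{4}$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $n\ge6$, and use the kernel (4). There are $A_0=A_0(D,\beta,L)$ and $C=C(D,\beta,L,V,\alpha,\tau)$ such that
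$$K_P\ge A_0K_Q+C\rho\quad\Longrightarrow\quad\Pr\big(U_n>\tau\sqrt{v_n/n}\big)\ge1-\alpha.$$
The same statement holds with $P,Q$ exchanged and $U_n$ replaced by $-U_n$.

Thus, for $A\ge A_0$, a change of kernel makes the existing test rate-optimal at no extra computational cost. To reach every $A>1$, Appendix A.3 uses half of the data to estimate $r$ coarsely. It then builds a kernel whose squared KSD is close to twice the KL divergence for models near $R$.

### 3.4 Kernel choice

The Fourier coefficients of (4) are of order $|j|^{-2}$ for $1\le|j|\le\omega$ (Lemma 5). Any translation-invariant kernel that reproduces the likelihood ranking must behave in this way.

**Proposition 4.** Let $k$ be a smooth translation-invariant kernel with Fourier coefficients $\hat k(j)$, and let $R$ be uniform. Suppose that, for all models with densities in $\mathcal P$,
$$\mathrm{KSD}(P\Vert R)\le\mathrm{KSD}(Q\Vert R)\quad\Longrightarrow\quad K_P\le AK_Q+\delta.$$
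Then, with $c=c(D,\beta,L)>0$,
$$|l|^2\hat k(l)<2A\,|j|^2\hat k(j)\qquad\text{whenever }1\le|j|,|l|\le c\,\delta^{-1/(2\beta)}.$$

*Proof.* Take $p\propto\exp(a\cos2\pi j\cdot x)$ and $q\propto\exp(a'\cos2\pi l\cdot x)$, with $a^2=20\delta$ and $a'^2=10\delta/A$. For small $c$, both densities lie in $\mathcal P$ and $a\le1$. With $I_0$ the modified Bessel function, $K_P=\log I_0(a)\ge a^2/5=4\delta$, while $AK_Q+\delta\le Aa'^2/4+\delta<4\delta$. Hence $P$ must have the strictly larger KSD. By (1), the squared discrepancies are $2\pi^2a^2|j|^2\hat k(j)$ and $2\pi^2a'^2|l|^2\hat k(l)$. ∎

No fixed kernel of this type allows $\delta\to0$, because $\sum\hat k(j)<\infty$ while $\sum_{j\neq0}|j|^{-2}=\infty$. Nor does the periodized Gaussian kernel, whatever bandwidths are used. Indeed, once $T$ is large in terms of $A$, no $h>0$ makes the values of $te^{-ht}$ at $t=1,T,T^2$ agree within a factor $2A$. The exponent in (4) equals the customary IMQ default of $1/2$ (Gorham and Mackey, 2017) only when $D=3$.

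## 4 Consequences

**The number of posterior draws.** Put
$$m_*=n^{\min\{(D-2)/(2\beta),\ 4(\beta-1)/(2\beta+D)\}}.$$
For $m\le m_*$, the rate is $(n^2m)^{-2\beta/(4\beta+D-2)}$, so doubling $n$ is worth as much as quadrupling $m$. Beyond $m_*$, further draws cannot improve the order. The parametric rate $1/n$ is attainable exactly when $D\le2\beta$ and $m\gtrsim n^{(D-2)/(2\beta)}$.

**Scores and simulation.** We have $\rho_{n,m}=o(\rho^{\rm sim}_{n,m})$ exactly when
$$m=o\big(n^{\min\{D/(2\beta),\ 4\beta/(2\beta+D)\}}\big).$$
This range contains every $m\le m_*$. Within it, the Stein rule has a better worst-case rate than any MMD or classifier test given the same number of model draws. For example, $\beta=2$ and $D=10$ give the following.

| Draws per observation | Score-based rate | Lower bound for simulation |
|---|---|---|
| $m=1$ | $n^{-1/2}$ | $n^{-4/9}$ |
| $m=m_*=n^{2/7}$ | $n^{-4/7}$ | $n^{-32/63}$ |
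| $m=n^{4/7}$ | $n^{-4/7}$ | $n^{-4/7}$ |

## 5 Conclusion

We have determined how finely conditional scores at the data can recover the likelihood ranking of two latent variable models. One posterior draw per observation gains two dimensions over one simulated sample. Further draws help up to an explicit threshold, and an IMQ kernel with a dimension-dependent exponent attains the rate.

The results concern worst-case orders on a compact domain with known smoothness, and we have not studied the constants numerically. Some restriction on low-density regions is needed, since scores are insensitive to the weights of isolated modes (Wenliang and Kanagawa, 2020). Adaptation to $\beta$ and the case $A=1$ remain open.

## A Proofs

Constants $c,C$ may change from line to line. They never depend on $n$, $m$ or the particular problem. Write $\tilde u=u-\int u$, and let $\Pi$ be the projection onto Fourier frequencies $|j|\le\omega$. We use two standard facts.

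First, Jackson's inequality gives, for $\gamma>0$,
$$\|f-\Pi f\|\le C\omega^{-\gamma}\|f\|_{C^\gamma}. \tag{5}$$

Second, the function $t\mapsto\log\mathbb E_Re^{tu_p}$ vanishes at $0$ and $1$. Taylor's formula therefore gives $K_P=\int_0^1(1-t)\operatorname{Var}_{R_t}(u_p)\,dt$, where $dR_t\propto e^{tu_p}dR$. Since $\operatorname{Var}_\mu\le\sup(d\mu/d\nu)\operatorname{Var}_\nu$,
$$e^{-\operatorname{osc}u_p}\operatorname{Var}_R(u_p)\le2K_P\le e^{\operatorname{osc}u_p}\operatorname{Var}_R(u_p), \tag{6}$$
where $\operatorname{osc}=\sup-\inf$. In particular, $c\|\tilde u_p\|^2\le K_P\le C\|\tilde u_p\|^2$ under Assumption 1.

### A.1 Proof of Lemma 2

Let $\mu_p=\mathbb E\xi_{p,1}$, so that $\theta:=\mathbb EU_n=\|\mu_p\|_{\mathcal H}^2-\|\mu_q\|_{\mathcal H}^2$. By (1),
$$\langle\mu_p,\varphi\rangle=\int r(\nabla u_p+b_p)\cdot J\varphi=-\int\tilde u_p\operatorname{div}(rJ\varphi)+\int r\,b_p\cdot J\varphi. \tag{7}$$
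Thus (3) and (6) give
$$\|\mu_p\|_{\mathcal H}^2\le C_1K_P+C\rho, \tag{8}$$
with $C_1$ independent of $V$. Both $r$ and $\mathbb E[|\bar s_p|^2|x]$ are bounded, so (3) also gives
$$\mathbb E\langle\xi_{p,1},\varphi\rangle^2\le C\|J\varphi\|_{H^1}^2\le C\|\varphi\|_{\mathcal H}^2. \tag{9}$$

Let $\zeta_1$ be the variance of the conditional mean of $h_{12}$ given the first triple, and let $\zeta_2=\operatorname{Var}h_{12}$. That conditional mean is $\langle\xi_{p,1},\mu_p\rangle-\langle\xi_{q,1},\mu_q\rangle$, so $\zeta_1\le CS$ by (8) and (9). Next,
$$h_{12}=\langle\xi_{p,1}-\xi_{q,1},\xi_{p,2}\rangle+\langle\xi_{q,1},\xi_{p,2}-\xi_{q,2}\rangle.$$
Apply (9) conditionally to each term. Since $\langle\xi_p-\xi_q,\varphi\rangle=(\bar s_p-\bar s_q)\cdot J\varphi(x)$, the second part of (3) yields
$$\zeta_2\le C\,\mathbb E\|\xi_{p,1}-\xi_{q,1}\|_{\mathcal H}^2\le C\omega^{D-2}\big(m^{-1}+\|\nabla u_p\|^2+\|\nabla u_q\|^2\big).$$
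Splitting at frequency $\omega$ and using (5),
$$\|\nabla u_p\|^2\le C\omega^2\|\tilde u_p\|^2+C\omega^{2-2\beta}\le C\omega^2S.$$
The definition of $\rho=\omega^{-2\beta}$ gives $1/n\le\rho$, $\omega^{D-2}/(n^2m)\le\rho^2$ and $\omega^D/n^2\le\rho$. Hence
$$\frac{\zeta_1}n+\frac{\zeta_2}{n^2}\le C\Big(\frac Sn+\frac{\omega^{D-2}}{n^2m}+\frac{\omega^DS}{n^2}\Big)\le C\rho S.$$
This bounds $\operatorname{Var}U_n=\{4(n-2)\zeta_1+2\zeta_2\}/\{n(n-1)\}$.

For the jackknife, put $\bar h_i=(n-1)^{-1}\sum_{j\ne i}h_{ij}$. Then $U_{n,-i}-U_n=2(U_n-\bar h_i)/(n-2)$, and $\sum_i(\bar h_i-U_n)^2\le\sum_i(\bar h_i-\theta)^2$. Since $\operatorname{Var}\bar h_i\le\zeta_1+\zeta_2/(n-1)$, we get $\mathbb Ev_n\le C(\zeta_1+\zeta_2/n)$. Using $\lfloor n/2\rfloor$ observations changes only constants. ∎

If $\theta>0$, the inequalities of Chebyshev and Markov now give
$$\Pr\big(U_n\le\tau\sqrt{v_n/n}\big)\le\Pr(U_n\le\theta/2)+\Pr(\tau^2v_n/n\ge\theta^2/4)\le C(1+\tau^2)\frac{\rho S}{\theta^2}. \tag{10}$$

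### A.2 Proof of Theorem 3

Here $\|f\|_{\mathcal H}^2=\sum_j|\hat f(j)|^2/\hat k_\omega(j)$. The upper bound in Lemma 5 and the identity $k_\omega(x,x)=\omega^{D-2}$ give (3). The lower bound in Lemma 5 gives $\|\Pi f\|_{\mathcal H}\le C\|f\|_{H^1}$.

Let $f=r^{-1}\nabla(-\Delta)^{-1}\tilde u_p$, where $\Delta$ is the Laplacian. Then $\|f\|_{H^1}\le C\|\tilde u_p\|$ and $\int r\nabla u_p\cdot f=\|\tilde u_p\|^2$. The field $r\nabla u_p$ is bounded in $C^{\beta-1}$, so by (5),
$$\Big|\int r\nabla u_p\cdot(f-\Pi f)\Big|\le\|(I-\Pi)(r\nabla u_p)\|\,\|(I-\Pi)f\|\le C\omega^{1-\beta}\,\omega^{-1}\|\tilde u_p\|.$$
Taking $\varphi=\Pi f$ in (7), we obtain
$$\|\tilde u_p\|^2-C\sqrt\rho\,\|\tilde u_p\|\le\langle\mu_p,\Pi f\rangle\le C\|\mu_p\|_{\mathcal H}\|\tilde u_p\|.$$
Therefore $\|\mu_p\|_{\mathcal H}^2\ge c_1K_P-C\rho$, with $c_1=c_1(D,\beta,L)>0$. Together with (8) for $Q$, this gives $\theta\ge c_1K_P-C_1K_Q-C\rho$.

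Set $A_0=\max(2,2C_1/c_1)$. If $K_P\ge A_0K_Q+C'\rho$ with $C'$ large, then $\theta\ge c_1K_P/4\ge c_1S/12$. The right side of (10) is then at most $C(1+\tau^2)/C'$, which is below $\alpha$ for large $C'$. ∎

### A.3 Proof of Theorem 1(a)

Put $\eta=\min(A-1,1)$. By symmetry, assume $K_P\ge AK_Q+C'\rho$. Then $K_P-K_Q\ge\eta K_P/2$.

*Step 1: a pilot estimate.* Fix $\varepsilon'>0$. We claim that the first half of the sample yields $(\hat r,\hat p,\hat q)\in\mathcal P^3$ within $\varepsilon'$ of $(r,p,q)$ in $C^1$, with probability tending to one uniformly in $m$ and in the problem.

Since $\beta>1$, the set $\mathcal P^3$ is compact in $C^1$. Let $(\phi_l)$ be the real trigonometric basis. The maps
$$\Psi_l(r,p,q)=\Big(\int r\phi_l,\ \int rs_p\phi_l,\ \int rs_q\phi_l\Big)$$
are continuous and together separate the points of $\mathcal P^3$. By compactness there is $l_0$ such that any two triples whose first $l_0$ values of $\Psi_l$ agree within $1/l_0$ are $\varepsilon'$-close.

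By Assumption 2, the sample mean of $\phi_l(x_i)(1,\bar s_{p,i},\bar s_{q,i})$ estimates $\Psi_l$ with mean squared error $O(\rho)$, and $\rho\le\rho_{n,1}\to0$. Choose the triple that best fits these $l_0$ sample means from a sufficiently fine fixed finite subset of $\mathcal P^3$. This proves the claim.

*Step 2: a calibrated kernel.* Condition on the first half. Let $\mathcal H$ be the mean-zero subspace of $L^2(\hat r)$, and set
$$J\varphi=F/\hat r,\qquad F=\nabla(-\Delta)^{-1}\Pi(\hat r\varphi).$$
Then $\|F\|_{H^1}\le C\|\varphi\|_{\mathcal H}$. By the Cauchy–Schwarz inequality,
$$\sup|F|^2\le\|F\|_{H^1}^2\sum_{|j|\le\omega}(1+|j|^2)^{-1}\le C\omega^{D-2}\|F\|_{H^1}^2.$$
Hence (3) holds uniformly over $\hat r\in\mathcal P$.

Put $e=r/\hat r-1$. Since $\operatorname{div}F=-\Pi(\hat r\varphi)$, identity (7) becomes
$$\langle\mu_p,\varphi\rangle=\int\tilde u_p\varphi\,\hat r-\int(\tilde u_p-\Pi\tilde u_p)\varphi\,\hat r-\int\tilde u_p\operatorname{div}(eF)+\int r\,b_p\cdot J\varphi.$$
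As a functional of $\varphi$, the first term has norm $\operatorname{Var}_{\hat r}(u_p)^{1/2}$. The other three have total norm at most $C(\sqrt\rho+\|e\|_{C^1}\|\tilde u_p\|)$.

Suppose that $\|e\|_{C^1}$, $\operatorname{osc}u_p$ and $\operatorname{osc}u_q$ are all at most $\varepsilon\le1/2$. Then (6) gives
$$\big|\|\mu_p\|_{\mathcal H}-\sqrt{2K_P}\big|\le C\big(\varepsilon\sqrt{K_P}+\sqrt\rho\big),$$
and likewise for $Q$. Squaring and using $K_Q\le K_P$,
$$\theta\ge2(K_P-K_Q)-C_2\varepsilon K_P-C_2\rho/\varepsilon,$$
where $C_2\ge1$ does not depend on $\varepsilon$. Fix $\varepsilon=\eta/(2C_2)$. For $C'$ large,
$$\theta\ge\eta K_P/4\ge\eta S/12. \tag{11}$$

*Step 3: the rule.* By compactness there is $\gamma>0$ such that, on $\mathcal P^2$, the bound $K_P\le2\gamma$ implies $\operatorname{osc}u_p\le\varepsilon$. Let $\hat K_P,\hat K_Q$ be the KL divergences computed from the pilot triple. Choose $\varepsilon'$ so small that an $\varepsilon'$-accurate pilot satisfies $\|e\|_{C^1}\le\varepsilon$ and estimates both divergences within $\eta\gamma/10$. For $n\ge n_0$, the pilot is this accurate with probability at least $1-\alpha/2$. We work on that event.

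If $\max(\hat K_P,\hat K_Q)\ge\gamma$, return the model with the smaller estimate. In this case $K_P\ge0.9\gamma$ and $K_P-K_Q\ge0.45\eta\gamma$, so the answer is correct.

Otherwise, compute the statistic on the second half with the kernel of Step 2, and return $Q$ if it is positive and $P$ if not. Both divergences are now at most $2\gamma$, so (11) applies. By (10) with $\tau=0$, the conditional error probability is at most $C/(\eta^2C')$. This is below $\alpha/2$ for large $C'$. ∎

### A.4 Proof of Theorem 1(b) and (c)

We use independent perturbations on small cells, arranged so that a cell containing one observation is uninformative. This general strategy follows Birgé and Massart (1995) and Robins et al. (2009). The difficulty here is that each observation comes with the gradient of the perturbation. We use a wave with a random phase, whose gradient at a point leaves the sign of its value undetermined.

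*Step 1: the densities.* Fix a small $w>0$. Let $\tilde\chi$ be the indicator of $[3w,1-3w]^D$ convolved with a smooth probability density supported in $[-w,w]^D$. Let $\chi\in C_c^\infty((0,1)^D)$ take values in $[0,1]$ and equal one on $[w,1-w]^D$. With $\lambda=2\pi/(1-6w)$, put
$$G_\vartheta(y)=\chi(y)\cos(\lambda y^1+\vartheta),\qquad\tilde G_\vartheta(y)=\tilde\chi(y)\cos(\lambda y^1+\vartheta).$$
The choice of $\lambda$ makes $\int\tilde G_\vartheta=0$ for every $\vartheta$. As $w\to0$, both functions converge in $L^2([0,1]^D)$ to $\cos(2\pi y^1+\vartheta)$, uniformly in $\vartheta$.

Divide $\mathcal X$ into $M^D$ equal cubes, and give each an independent uniform phase $\vartheta\in[0,2\pi)$. Let $g$ and $\tilde g$ consist of the rescaled copies of $G_\vartheta$ and $\tilde G_\vartheta$ on these cubes. With $a=c_0M^{-\beta}$ and $c_0\le1/2$, define
$$p\propto e^{ag},\qquad q\propto e^{-ag},\qquad r_\pm=1\pm a\tilde g.$$
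Given $w$, all four densities lie in $\mathcal P$ when $c_0$ is small.

Under $r_+$ we have, up to additive constants,
$$u_p=a(g-\tilde g)+O(a^2),\qquad u_q=-a(g+\tilde g)+O(a^2).$$
By (6), $K_P/a^2\to0$ and $K_Q/a^2\to1$ as $w,a\to0$, uniformly in $M$ and the phases. Choosing first $w$ and then $c_0$ small gives $K_Q\ge AK_P+a^2/2$. Under $r_-$ the roles are reversed. A rule that resolves $a^2/2$ must therefore identify the sign.

*Step 2: the latent variables.* Let $\iota(x)=(2\pi)^{-1}(\cos2\pi x^d,\sin2\pi x^d)_{d\le D}\in\mathbb R^{2D}$. Its Jacobian $\iota'(x)$ has orthonormal columns. With $\sigma^2=V/D$, give $P$ the joint density
$$p(x)\,\mathcal N\big(z;\sigma\iota(x),I_{2D}\big),$$
and do the same for $Q$. The posterior is $\mathcal N(\sigma\iota(x),I_{2D})$, and
$$s_p(x|z)=s_p(x)+\sigma\,\iota'(x)^\top\big(z-\sigma\iota(x)\big).$$
With exact independent draws, the conditional scores of $P$ and $Q$ are thus $a\nabla g(x_i)$ and $-a\nabla g(x_i)$, plus independent $\mathcal N(0,\sigma^2I_D)$ errors. Assumption 2 holds.

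*Step 3: a single cube.* Every cube has mass $M^{-D}$ under $r_\pm$. The assignment of observations to cubes is therefore independent of the sign and the phases. Given this assignment and the sign, the cubes are independent.

Write $H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$ and $\mathrm{LC}(\mu,\nu)=\int(\mu-\nu)^2/(\mu+\nu)$, so that $H^2\le\mathrm{LC}\le2H^2$. For a cube with $N$ observations, let $d_N$ be the LC divergence between the two laws of their positions and scores, with the phase integrated out.

We have $d_0=d_1=0$. To see the second equality, note that the two densities for one observation at rescaled position $y$ differ by
$$2a\,\mathbb E_\vartheta\big[\tilde G_\vartheta(y)\,\kappa(\cdot\,|\nabla G_\vartheta(y))\big],$$
where $\kappa$ is the Gaussian density of the scores. If $\tilde\chi(y)\ne0$, then $\chi=1$ near $y$, so $\nabla G_\vartheta(y)$ depends on $\vartheta$ only through $\sin(\lambda y^1+\vartheta)$. Replacing this angle by $\pi$ minus itself preserves its law and its sine, and changes the sign of its cosine. The expectation is therefore zero.

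For general $N$, the phase and the positions have joint density $\prod_{i\le N}\{1\pm a\tilde G_\vartheta(y_i)\}$. By subadditivity of $H^2$ over products, the LC divergence between these two densities is at most $4Na^2$. The shift $\vartheta\mapsto\vartheta+\pi$ exchanges them, so the positions have the same marginal law under both signs. The joint divergence is consequently the average of the conditional divergences given the positions.

Given the positions, the scores arise from $\vartheta$ through a Gaussian channel that does not depend on the sign. The $\chi^2$ divergence between any two of its output laws is at most $\exp(CNma^2M^2)-1$. Apply Lemma 6 conditionally on the positions, and use $\min(1,e^t-1)\le2\min(1,t)$. This gives
$$d_N\le CNa^2\min(1,Nma^2M^2).$$
Since $d_1=0$, it follows that, for all $N$,
$$d_N\le CNa^2\qquad\text{and}\qquad d_N\le CN(N-1)\,a^2\min(1,ma^2M^2).$$

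*Step 4: all cubes.* The counts $N_\ell$ of the cubes satisfy $\sum_\ell N_\ell=n$ and $\mathbb E\sum_\ell N_\ell(N_\ell-1)\le n^2M^{-D}$. The squared Hellinger distance between the two laws of the rule's entire input is therefore at most
$$\mathbb E\sum_\ell d_{N_\ell}\le Cc_0^2\min\Big\{\frac n{M^{2\beta}},\ \frac{n^2}{M^{2\beta+D}},\ \frac{n^2m}{M^{4\beta+D-2}}\Big\}.$$
Take $M=\lceil\omega\rceil$. Since $\rho$ equals one of the three terms in its definition, the minimum is at most one. For small $c_0$, the total variation distance is then less than $1-2\alpha$. Every rule thus errs with probability greater than $\alpha$ for some sign and some phases. As $a^2/2\ge c\rho$, this proves (b).

*Step 5: simulation.* Now let the models have densities $r_+$ and $r_-$, and let $R$ be one of them. By (6), condition (2) again holds with $\delta=a^2/2$. In Step 3, replace the scores by the $N'$ simulated points that fall in the cube. The new channel has $\chi^2$ diameter at most $(1+8a^2)^{N'}-1$, so the cube contributes at most $CNa^2\min(1,N'a^2)$.

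The real and simulated counts are independent, so $\mathbb E\sum_\ell N_\ell N_\ell'=2n^2mM^{-D}$. The squared Hellinger distance is therefore at most
$$Cc_0^2\min\big\{nM^{-2\beta},\ n^2mM^{-4\beta-D}\big\}.$$
Taking $M=\lceil(\rho^{\rm sim}_{n,m})^{-1/(2\beta)}\rceil$ proves (c). ∎

*Observing the latent draws.* Identify the latent space of Step 2 with $[0,1)$ by a Borel isomorphism, and cut it into $T$ equal intervals. Rotate each interval by an independent uniform amount, and permute the intervals uniformly at random. Do this independently for the two models. The relabelling changes neither the marginal densities nor the conditional scores.

The posteriors have no atoms, so each model's draws fall in distinct intervals with probability tending to one as $T\to\infty$. On that event, the conditional law of the new labels does not depend on the sign, the data or the scores. Revealing the labels thus increases the total variation distance by $o(1)$, which proves the remark in Section 3.2.

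## B Auxiliary results

**Lemma 5.** There are $c,C>0$, depending only on $D$, such that for every $\omega\ge1$ the kernel (4) satisfies
$$0<\hat k_\omega(j)\le\frac C{1+|j|^2}\quad\text{for all }j,\qquad\hat k_\omega(j)\ge\frac c{1+|j|^2}\quad\text{for }|j|\le\omega.$$

*Proof.* Let $X_s\in\mathbb Z^D$ have independent coordinates, each a continuous-time simple random walk of rate one. Then $\mathbb Ee^{2\pi iX_s\cdot x}=\exp\{-s\sum_d(1-\cos2\pi x^d)\}$. The gamma integral gives
$$\hat k_\omega(j)=\frac1{\Gamma(D/2-1)}\int_0^\infty s^{D/2-2}e^{-s/\omega^2}\Pr(X_s=j)\,ds.$$
By the local central limit theorem, $\sup_l\Pr(X_s=l)\le Cs^{-D/2}$, and $\Pr(X_s=j)\ge cs^{-D/2}$ when $s\ge t:=1+|j|^2$. If $|j|\le\omega$, then $t\le2\omega^2$, and integrating over $[t,2t]$ proves the lower bound.

For the upper bound, the range $s\le1$ contributes at most $C/t$, by Chebyshev's inequality and $D\ge3$. For $s\ge1$, the event $X_s=j$ requires one half of the walk to have displacement at least $|j|/2$. Since $\mathbb E|X_{s/2}|^4\le Cs^2$,
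$$\Pr(X_s=j)\le2\Pr\big(|X_{s/2}|\ge|j|/2\big)\sup_l\Pr(X_{s/2}=l)\le Cs^{-D/2}\min(1,s^2/t^2).$$
Finally, $\int_1^\infty s^{-2}\min(1,s^2/t^2)\,ds\le2/t$. ∎

The last lemma is an elementary strong data processing inequality. See Ordentlich and Polyanskiy (2022) for sharper bounds of this type.

**Lemma 6.** Let $\kappa_\vartheta$ be positive probability densities with $\chi^2(\kappa_\vartheta\Vert\kappa_{\vartheta'})\le b$ for all $\vartheta,\vartheta'$. For probability densities $\pi_\pm$, put $\mu_\pm=\int\kappa_\vartheta\,\pi_\pm(\vartheta)\,d\vartheta$. Then
$$\mathrm{LC}(\mu_+,\mu_-)\le\min(1,b)\,\mathrm{LC}(\pi_+,\pi_-).$$

*Proof.* The factor one is the usual data processing inequality. Let $\nu=(\pi_++\pi_-)/2$ and $\bar\kappa=(\mu_++\mu_-)/2$. Since $\mu_+-\mu_-=\int(\kappa_\vartheta-\bar\kappa)(\pi_+-\pi_-)\,d\vartheta$, the Cauchy–Schwarz inequality gives
$$(\mu_+-\mu_-)^2\le2\,\mathrm{LC}(\pi_+,\pi_-)\int(\kappa_\vartheta-\bar\kappa)^2\nu(\vartheta)\,d\vartheta.$$
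Divide by $2\bar\kappa$ and integrate. The result follows because $\chi^2(\kappa_\vartheta\Vert\bar\kappa)\le b$ by convexity. ∎
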